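\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KLH}[2]{\mathrm{KL}_h\left(#1\,\|\,#2\right)}
\newcommand{\supn}[1]{\lVert #1\rVert_{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Risk Bounds for $h$-Lifted Mixture Density Estimation\\
via the Logarithmic Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\mathcal{O}(1/k+1/\sqrt{n})$ risk
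bound of \citet{CNN} for $k$-component mixtures fitted to $n$ observations under
the $h$-lifted Kullback--Leibler (KL) divergence. The power series of the
logarithm expresses the loss of a mixture through products of independently
drawn components, and both terms of the bound follow from this one identity. The
argument needs no greedy approximation, symmetrization, Rademacher contraction
or bounded differences inequality. It gives explicit constants and removes the
assumption that the lifting density is bounded above.
\end{abstract}

\section{Introduction}\label{sec:intro}
Fix a $\sigma$-finite measure space $(\cX,\mathfrak{F},\mu)$, and let
$X_1,\dots,X_n$ be independent observations from an unknown density $f$ with
respect to $\mu$. Given a non-empty class
$\cP=\{\varphi(\cdot;\theta)\mid\theta\in\Theta\subset\mathbb{R}^d\}$ of
component densities, we wish to estimate $f$ by a member of
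\[
\cC_k=\Big\{\sum_{j=1}^k\pi_j\varphi_j \;\Big|\;
\varphi_j\in\cP,\ \pi_j\ge0,\ \sum_{j=1}^k\pi_j=1\Big\}.
\]
We write $\co(\cP)=\bigcup_{k\ge1}\cC_k$, and $\cC$ for its closure. The closure
may be taken in the supremum norm $\supn{\cdot}$ or in any $L_p(\mu)$.

\subsection{Risk bounds for mixture density estimation}
For densities that are bounded above and away from zero, \citet{LB} bounded the
excess KL risk of the maximum likelihood estimator over $\cC_k$ by a quantity of
order $1/k+k\log(n)/n$, and \citet{RPM} obtained the order $1/k+1/\sqrt n$. To
accommodate densities that vanish, \citet{CNN} fix a positive density $h$ and
measure loss by the $h$-lifted KL divergence
\[
\KLH{f}{g}=\int_{\cX}(f+h)\log\frac{f+h}{g+h}\,\dd\mu,
\qquad
\KLH{f}{\cC}=\inf_{g\in\cC}\KLH{f}{g}.
\]
Its empirical minimizer is the maximum $h$-lifted likelihood estimator
($h$-MLLE), that is, a measurable choice of
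\begin{equation}\label{eq:mlle}
f_{k,n}\in\operatorname*{arg\,max}_{g\in\cC_k}\ \frac1n\sum_{i=1}^n
\big[\log\{g(X_i)+h(X_i)\}+\log\{g(Y_i)+h(Y_i)\}\big],
\end{equation}
where $Y_1,\dots,Y_n$ are drawn from $h$, independently of each other and of the
data. Let $N(\cP,\varepsilon,\supn{\cdot})$ be the least number of supremum norm
balls of radius $\varepsilon$ that cover $\cP$. Suppose that $0<a\le h\le b$,
and that $f$ and the components are at most $c$. Theorem~5 of \citet{CNN} states
that
\begin{equation}\label{eq:target}
\E\{\KLH{f}{f_{k,n}}\}-\KLH{f}{\cC}
\le\frac{u_1}{k+2}+\frac{u_2J}{\sqrt n}+\frac{u_3}{\sqrt n},
\qquad
J=\int_0^c\log^{1/2}N(\cP,\varepsilon/2,\supn{\cdot})\,\dd\varepsilon,
\end{equation}
where $u_1,u_2,u_3$ depend only on $a,b,c$. The bound on the components is
imposed in their Appendix~A.2, and \eqref{eq:target} fails without it (see
Appendix~\ref{sec:assumptions} below).

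\subsection{Main contributions}
Our contribution is a simpler proof of \eqref{eq:target}. The difficulty in that
bound is that the loss is a nonlinear function of the mixture, while $J$
measures only the components and does not grow with $k$. Earlier proofs deal
with the nonlinearity twice, by separate tools. For the approximation error,
they analyse a greedy algorithm. For the estimation error, they pass to a
Rademacher process, so that the contraction inequality can remove the logarithm.

We expand the logarithm instead. The $m$th power of a mixture is the expected
product of $m$ components drawn independently according to the mixing weights.
This has two consequences.
\begin{enumerate}
\item If the $m$ factors are taken from a pool of only $k$ draws, the expected
product changes only when a draw is used twice. This has probability at most
$\binom m2/k$, which gives the term in $1/k$.
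\item The empirical process is linear, so its value at an expected product is at
most its supremum over single products. These are covered by $m$-tuples from a
cover of $\cP$, which gives the term in $J/\sqrt n$.
\end{enumerate}
The lifting makes the series converge geometrically, so both estimates can be
summed over $m$. The only probabilistic tool is the bound on the expected
maximum of finitely many bounded sample means, applied along a sequence of nets.
We prove this as well.

\subsection{Relevant literature}
The closest arguments are those of \citet{RPM} and \citet{CNN}. The second
adapts the first, and takes its greedy approximation bound from \citet{Zhang}.
Both rely on the contraction inequality \citep[Thm.~4.12]{LT}.

The individual devices that we use are known. Approximating a convex combination
by an average of random draws is Maurey's method \citep{Pisier}, and bounds of
that type were applied to mixture densities by \citet{ZM}. Counting repeated
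indices is the usual way to compare $V$- and $U$-statistics \citep{H48}.
Lemma~\ref{lem:max} is a standard consequence of the exponential moment bound of
\citet{H63}, and Lemma~\ref{lem:chain} is proved by the chaining method of
\citet{Dudley}. Estimating a power series by products of independent draws is a
familiar Monte Carlo technique \citep{BK}. In learning theory, \citet{SSS} use a
power series to rewrite a nonlinear function of a linear predictor as a linear
predictor over monomials. We are not aware of an earlier derivation of
\eqref{eq:target}, or of the bound of \citet{RPM}, from such an expansion.

KL risk bounds under other hypotheses can be found in \citet{DS} and
\citet{Compton}, who treat finite classes $\cP$, and in \citet{Ghosh}, who treat
Gaussian location mixtures.

\subsection{Organization of paper}
Section~\ref{sec:series} gives the expansion, Section~\ref{sec:main} states the
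risk bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{sec:proofs}. Appendix~\ref{sec:discussion}, on which the proofs do
not depend, compares the argument with earlier ones and comments on the
assumptions.

\section{The \texorpdfstring{$h$}{h}-lifted KL divergence and its series expansion}
\label{sec:series}
From now on, $h\ge a>0$, and $f$ and every $\varphi\in\cP$ take values in
$[0,c]$. For measurable $g:\cX\to[0,c]$, set
\[
\ell_g=\log\frac{c+h}{g+h},\qquad
w_g=\frac{c-g}{c+h},\qquad\text{so that}\qquad
0\le w_g\le\rho:=\frac{c}{a+c}<1 .
\]
For a tuple $t=(t_1,\dots,t_m)\in\cP^m$ of components, write
$W_t=w_{t_1}\cdots w_{t_m}$.

\begin{proposition}\label{prop:series}
Let $g=\sum_j\pi_j\varphi_j\in\co(\cP)$, and let $\xi_1,\xi_2,\dots$ be drawn
independently from the components $\varphi_j$ with probabilities $\pi_j$. Then
\begin{equation}\label{eq:series}
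\ell_g=\sum_{m=1}^\infty\frac{w_g^m}{m}
\qquad\text{and}\qquad
w_g^m=\E_\xi W_{(\xi_1,\dots,\xi_m)},
\end{equation}
where the series converges uniformly on $\cX$.
\end{proposition}
\begin{proof}
The first identity holds because $\ell_g=-\log(1-w_g)$ and $0\le w_g\le\rho$.
Since $g\mapsto w_g$ is affine, $\E_\xi w_{\xi_i}=w_g$, and independence gives
the second.
\end{proof}

Here $\E_\xi$ is a finite weighted average that does not involve the data. To
express the risk in terms of $\ell_g$, define, for bounded measurable $u$,
\[
Qu=\int_{\cX}u\,(f+h)\,\dd\mu,\qquad
Q_nu=\frac1n\sum_{i=1}^n\{u(X_i)+u(Y_i)\}.
\]
Then $\E Q_nu=Qu$, the estimator \eqref{eq:mlle} minimizes $Q_n\ell_g$ over
$\cC_k$, and $\KLH fg=Q\ell_g-Q\ell_f$. Every member of $\cC$ is an almost
everywhere limit of a sequence in $\co(\cP)$. Hence, by bounded convergence for
the finite measure $Q$,
\begin{equation}\label{eq:excess}
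\KLH{f}{f_{k,n}}-\KLH f\cC=Q\ell_{f_{k,n}}-\inf_{g\in\co(\cP)}Q\ell_g .
\end{equation}

\section{Main results}\label{sec:main}
The following two statements are proved in Appendix~\ref{sec:mainproofs}.

\begin{theorem}\label{thm:main}
Let $h$ be a density with $h\ge a>0$, and suppose that $0\le f\le c$ and
$0\le\varphi\le c$ for every $\varphi\in\cP$. Then, for all $k,n\ge1$, the
$h$-MLLE satisfies
\[
\E\{\KLH{f}{f_{k,n}}\}-\KLH f\cC
\le\frac{c^2}{a^2k}
+\frac{8\sqrt{1+c/a}}{a\sqrt n}
\int_0^c\log^{1/2}N(\cP,\varepsilon/2,\supn{\cdot})\,\dd\varepsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:lip}
Suppose also that $\Theta$ has $\lVert\cdot\rVert_1$-diameter $D<\infty$, and
that $\supn{\varphi(\cdot;\theta)-\varphi(\cdot;\tau)}\le
B\lVert\theta-\tau\rVert_1$ for some $B>0$ and all $\theta,\tau\in\Theta$. Then
\[
\E\{\KLH{f}{f_{k,n}}\}-\KLH f\cC
\le\frac{c^2}{a^2k}+\frac{32}{a}\sqrt{\frac{(1+c/a)\,cdBD}{n}} .
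\]
\end{corollary}

\begin{remark}
Because $1/k\le3/(k+2)$, Theorem~\ref{thm:main} gives \eqref{eq:target} with
$u_1=3c^2/a^2$, $u_2=8a^{-1}\sqrt{1+c/a}$ and any $u_3\ge0$. It therefore
contains Theorem~5 of \citet{CNN}, and Corollary~\ref{cor:lip} contains their
Corollary~6. No upper bound on $h$ is needed. In particular, we may lift by the
unbounded $\mathrm{Beta}(1/2,1/2)$ density of their first experiment, for which
$a=2/\pi$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Lifting by $h$ keeps every mixture uniformly inside the interval of convergence
of the logarithmic series. The risk bound for the $h$-MLLE then reduces to two
counts: the index tuples that contain a repetition, and the points in a product
of nets. The series converges more slowly as $a/c\to0$, so this argument, like
the earlier one, does not extend to the ordinary KL divergence between densities
that may vanish.

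\appendix
\section{Proofs of main results}\label{sec:proofs}
We may assume that $J<\infty$, so that all covering numbers of $\cP$ are finite.
Write $Z(u)=Qu-Q_nu$. The functional $Z$ is linear, with $\E Z(u)=0$ and
$|Z(u)|\le4\supn u$.

\subsection{Preliminaries}
\begin{lemma}\label{lem:max}
If $v_1,\dots,v_M$ are measurable functions with $\supn{v_l}\le\delta$, then
$\E\max_lZ(v_l)\le2\delta\sqrt{\log(M)/n}$.
\end{lemma}
\begin{proof}
For a random variable $V$ with $|V|\le\delta$, let
$\psi(s)=\log\E e^{s(\E V-V)}$. Then $\psi(0)=\psi'(0)=0$, and
$\psi''(s)\le\delta^2$ because $\psi''(s)$ is the variance of $V$ under an
exponentially tilted law. Thus $\psi(s)\le s^2\delta^2/2$. Taking $s=\lambda/n$
for each of the $2n$ independent terms of $Z(v_l)$ gives
$\E e^{\lambda Z(v_l)}\le e^{\lambda^2\delta^2/n}$. By Jensen's inequality, for
$\lambda>0$,
\[
\E\max_lZ(v_l)\le\frac1\lambda\log\sum_{l=1}^M\E e^{\lambda Z(v_l)}
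\le\frac{\log M}{\lambda}+\frac{\lambda\delta^2}{n}.
\]
Now take the infimum over $\lambda$.
\end{proof}

\begin{lemma}\label{lem:chain}
For each $m\ge1$, the supremum $S_m=\sup_{t\in\cP^m}Z(W_t)$ satisfies
\[
\E S_m\le\frac{8m^{3/2}\rho^{m-1}}{a+c}\,\frac{J}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Give $\cP^m$ the distance $\lVert s-t\rVert=\max_i\supn{s_i-t_i}$. Changing one
factor at a time shows that
\[
\supn{W_s-W_t}\le L\lVert s-t\rVert,\qquad L=\frac{m\rho^{m-1}}{a+c}.
\]
Let $\varepsilon_j=2^{-j}c$ and $N_j=N(\cP,\varepsilon_j/2,\supn{\cdot})$. Let
$T_0$ consist of any one point of $\cP^m$. For $j\ge1$, choose a member of $\cP$
in each ball of a minimal $\varepsilon_j/2$-cover, and let $T_j$ be the set of
$m$-tuples of chosen members, so that $|T_j|\le N_j^m$. For every $j\ge0$, each
point of $\cP^m$ is within $\varepsilon_j$ of $T_j$.

Put $A_j=\max_{t\in T_j}Z(W_t)$. For $j\ge1$, assign to each $t\in T_j$ a point
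$t'\in T_{j-1}$ with $\lVert t-t'\rVert\le\varepsilon_{j-1}$. Then
$A_j\le A_{j-1}+\max_{t\in T_j}Z(W_t-W_{t'})$, and Lemma~\ref{lem:max} gives
\[
\E A_j-\E A_{j-1}\le2L\varepsilon_{j-1}\sqrt{\frac{m\log N_j}{n}}
\le8L\sqrt{\frac mn}\int_{\varepsilon_{j+1}}^{\varepsilon_j}
\log^{1/2}N(\cP,\varepsilon/2,\supn{\cdot})\,\dd\varepsilon ,
\]
since $\varepsilon_{j-1}=4(\varepsilon_j-\varepsilon_{j+1})$ and the integrand
is non-increasing. As $\E A_0=0$, summation yields $\E A_j\le8LJ\sqrt{m/n}$ for
all $j$. Finally, $0\le S_m-A_j\le4L\varepsilon_j\to0$, so $S_m$ is measurable
and obeys the same bound.
\end{proof}

\subsection{Proofs}\label{sec:mainproofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Estimation.} Apply the bounded linear functional $Z$ to
\eqref{eq:series}. For every realization of the data and every $g\in\co(\cP)$,
\[
Z(\ell_g)=\sum_{m=1}^\infty\frac1m\,\E_\xi Z\big(W_{(\xi_1,\dots,\xi_m)}\big)
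\le\sum_{m=1}^\infty\frac{S_m}{m}=:S .
\]
Since $|S_m|\le4\rho^m$, we may take expectations term by term. By
Lemma~\ref{lem:chain} and $1/(a+c)=(1-\rho)/a$,
\begin{equation}\label{eq:S}
\E S\le\frac{8J}{a\sqrt n}\sum_{m=1}^\infty\sqrt m\,(1-\rho)\rho^{m-1}
\le\frac{8J}{a\sqrt n}\sqrt{1+c/a}.
\end{equation}
The last step is Jensen's inequality for the geometric law with mean
$1/(1-\rho)=1+c/a$. For any fixed $q\in\cC_k$, the definition of $f_{k,n}$ gives
$Q\ell_{f_{k,n}}\le Q_n\ell_{f_{k,n}}+S\le Q_n\ell_q+S$. Taking expectations,
and then the infimum over $q$, we obtain
\begin{equation}\label{eq:est}
\E\, Q\ell_{f_{k,n}}\le\inf_{q\in\cC_k}Q\ell_q+\E S .
\end{equation}

\emph{Approximation.} Fix $g\in\co(\cP)$, draw $\xi_1,\dots,\xi_k$ as in
Proposition~\ref{prop:series}, and let $G=k^{-1}\sum_{i=1}^k\xi_i\in\cC_k$. Then
$w_G=k^{-1}\sum_{i=1}^kw_{\xi_i}$, so $w_G^m$ is the average of
$w_{\xi_{i_1}}\cdots w_{\xi_{i_m}}$ over all
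$(i_1,\dots,i_m)\in\{1,\dots,k\}^m$. A term with distinct indices has
expectation $w_g^m\ge0$. The other terms make up a fraction at most
$\binom m2/k$ of the total, and each is at most $\rho^m$. Hence
$\E_\xi w_G^m\le w_g^m+\binom m2\rho^m/k$, and \eqref{eq:series} gives,
pointwise on $\cX$,
\[
\E_\xi\ell_G-\ell_g\le\frac1{2k}\sum_{m=1}^\infty(m-1)\rho^m
=\frac{\rho^2}{2k(1-\rho)^2}=\frac{c^2}{2a^2k}.
\]
Integrating with respect to $Q$, which has total mass $2$, we get
\begin{equation}\label{eq:app}
\inf_{q\in\cC_k}Q\ell_q\le\E_\xi Q\ell_G\le Q\ell_g+\frac{c^2}{a^2k}.
\end{equation}
Substitute \eqref{eq:S} and \eqref{eq:app} into \eqref{eq:est}, and take the
infimum over $g\in\co(\cP)$. By \eqref{eq:excess}, the result is the stated
bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
A maximal $\delta$-separated subset of $\Theta$ is a $\delta$-net. It has at
most $(1+2D/\delta)^d$ points, because the open balls of radius $\delta/2$ about
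them are disjoint and lie in a ball of radius $D+\delta/2$. With
$\delta=\varepsilon/(2B)$, this gives
\[
\log N(\cP,\varepsilon/2,\supn{\cdot})\le d\log(1+4BD/\varepsilon)
\le4dBD/\varepsilon .
\]
Thus $J\le4\sqrt{cdBD}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussions and remarks regarding the proof}\label{sec:discussion}

\subsection{Advantages and limitations}
The proof in \citet{CNN} imports the greedy approximation theorem of
\citet{Zhang}, McDiarmid's inequality, symmetrization, the contraction
inequality, Dudley's entropy bound, and two comparisons between covering and
bracketing numbers. The greedy theorem and the contraction inequality are each
applied twice, and the resulting tail bound is then integrated.

Part of this can be trimmed by routine means, such as working in expectation
throughout and using Maurey's method for the approximation error. The trimmed
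argument still rests on three results about empirical processes: symmetrization,
contraction and the entropy bound. Contraction is the step that frees the
estimation error from $k$. Proposition~\ref{prop:series} does the work of the
first two results, and Lemmas~\ref{lem:max} and~\ref{lem:chain} prove the
supremum norm case of the third, in which the nets are deterministic.

There is a cost. The $m$-fold product nets contribute the factor $\sqrt{1+c/a}$
to $u_2$, which a single application of the contraction inequality would avoid.
Our $u_2$ is nonetheless of smaller order than the $(b+c)/a^2$ obtained by
\citet{CNN}. On the way to \eqref{eq:target}, those authors also prove a
deviation inequality in terms of empirical $L_2$ covering numbers. Our route
does not pass through that statement, and we do not reprove it.

\subsection{The role of the assumptions}\label{sec:assumptions}
The bound on the components cannot be omitted from \eqref{eq:target}. Take
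$f=h=1$ on $[0,1]$, so that $a=b=c=1$ meets the other conditions, and let $\cP$
consist of the uniform densities on the $2k$ cells of an equal partition. Then
$\KLH f\cC=0$ and $J\le\log^{1/2}(2k)$, while each $g\in\cC_k$ vanishes on at
least half of the interval. In
\[
\KLH fg=\int_0^1\Big\{2\log\frac{2}{1+g}+g-1\Big\}\,\dd x
\]
the integrand is non-negative, and equals $2\log2-1$ where $g=0$. Hence
$\KLH{f}{f_{k,n}}\ge\log2-1/2>0$ for all $k$ and $n$. Letting $n\to\infty$ and
then $k\to\infty$ contradicts \eqref{eq:target}.

Exact maximization in \eqref{eq:mlle} is not needed. If $f_{k,n}\in\cC_k$ comes
within $\eta\ge0$ of the supremum, then \eqref{eq:est}, and with it
Theorem~\ref{thm:main}, holds with $\eta$ added to the right-hand side. For a
minimizer of the population divergence over $\cC_k$, \eqref{eq:app} alone bounds
the excess divergence by $c^2/(a^2k)$.

\end{document}
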